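# BLIND PARETO FAIRNESS BY CAPPING ONE RANDOMIZED PREDICTOR: MINIMAX RATES FOR FINITE CLASSES UNDER CROSS-ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When demographic records are unavailable, a classifier can still be asked to serve every subgroup that holds a fraction $\rho$ of the population. We determine how much data this takes under cross-entropy. For any class of $M$ models, we train one randomized predictor, generally outside the class, without using $\rho$. For each $\rho$, with probability $0.9$, a cap on its confidence brings it within

$$O\Big(\frac{\log M+\log^2 n}{\rho n}+\frac1{\sqrt{\rho n}}\Big)$$

of the best worst-subgroup risk in the class, using $O(n)$ i.i.d. records. The loss may be unbounded, and the label set may be any countable set. The rate is minimax optimal when $\rho\le 1/2$ and $\rho n\ge\max\{\log M,\log^4n\}$. Its square-root term does not involve the class, and it pays only for choosing the cap. The upper bound also covers the Pareto-efficient form of the objective. In contrast, minimax fairness for two groups labeled at training time admits no vanishing rate that is uniform in the number of labels.

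## 1 INTRODUCTION

A model with good average performance can serve parts of the population badly. Minimax fairness responds by minimizing the risk of the worst-off group (Martinez et al. (2020)), which ordinarily requires group labels. Blind Pareto fairness (Martinez et al. (2021)) drops that requirement. It protects every group of mass $\rho$, including groups defined by outcomes, and it avoids needless harm to everyone else. Its algorithm solves a separate adversarial game for each $\rho$ and is analyzed for bounded losses.

This leaves two basic questions. How much data does it take to protect all these groups? And must each group size have its own model? We answer both for cross-entropy and finite model classes. Covering arguments extend the upper bounds to parametric classes.

**Main Contributions.** We show that one randomized predictor serves every group size, and every weight on the remaining population. Fairness is obtained afterwards by a cap, a one-parameter map that never reverses the order of two labels. Some cap has excess risk $O((\log M+\log^2n)/(\rho n))$, and finding it from data adds $O(1/\sqrt{\rho n})$. The constants are absolute, and no bound on the loss or its moments is needed. For the objective without the Pareto weight, we prove matching lower bounds in the range stated in the abstract.

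We also give a variant that is not computationally efficient. For any fixed model in the class, with high probability, some order-preserving recalibration of its predictor nearly matches that model at all sufficiently large group sizes simultaneously.

Finally, we show that a guarantee this general is impossible for two known groups. For every sample size there is a finite label set on which every learner has constant excess minimax risk, even against two models.

## 2 RELATED WORK

The worst risk over groups of mass $\rho$ is a conditional value at risk (Rockafellar & Uryasev (2000)). Robust objectives of this kind entered fairness through Hashimoto et al. (2018) and Williamson & Menon (2019). Learning guarantees appear in Lee et al. (2020), Mhammedi et al. (2020), Levy et al. (2020) and Duchi & Namkoong (2021), and under moment assumptions in Holland & Haress (2021). To our knowledge, the best earlier worst-case bounds for a finite class have order $\sqrt{\log M/(\rho n)}$, multiplied by a range or moment of the loss. Square-root lower bounds are known for Lipschitz losses (Levy et al. (2020)) and for robust optimization with squared loss (Agarwal & Zhang (2022)). We show that under cross-entropy the square-root term separates from the complexity of the class. For average risk, the rate $\log M/n$ is classical (Yang (2000); Catoni (2004)).

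For deterministic classifiers under zero-one loss, robust risk is a monotone function of average error (Hu et al. (2018); Zhai et al. (2021)). This fails for cross-entropy. Omnipredictors serve many losses through post-processing (Gopalan et al. (2022); Okoroafor et al. (2025); Noarov & Roth (2026)). Those results cover much larger families of bounded losses, at square-root rates in the complexity.

Our closest technical antecedent is defensive forecasting (Vovk et al. (2005)). Chernov & Vovk (2009) use it to obtain constant regret for several mixable losses at once, and we follow that plan. Our bets have the soft-Bayes form of Orseau et al. (2017), and we pass to high probability with a shifted loss, as in van der Hoeven et al. (2023). Replacing a fixed point by a randomized forecast follows Foster & Hart (2021). Our iteration resembles that of Cover (1984), and caps appear in Warmuth & Kuzmin (2008). What we add is to audit each cap on its own worst group, with a regret clipped from below. These groups are nested, so selecting a cap requires estimating only a mass, never an unbounded risk.

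## 3 PROBLEM FORMULATION

### 3.1 BLIND PARETO FAIRNESS

Let $(X,Y)\sim P$, with $Y$ in a countable set $\mathcal Y$. A classifier $f$ maps an input and an independent random seed $\xi$ to a distribution on $\mathcal Y$. Its loss is $\ell_f=-\log f_Y(X,\xi)$. A group is given by a membership probability $a(X,Y,\xi)$. For $0<\rho\le1$ and $0\le\epsilon\le\rho$, define

$$R_{\rho,\epsilon}(f)=\sup\big\{\mathbb E[a\,\ell_f]/\rho:\ \epsilon\le a\le1,\ \mathbb Ea=\rho\big\}.\tag1$$

We call such groups *feasible*. This is the objective optimized by Martinez et al. (2021), who use a positive floor $\epsilon$ to enforce Pareto efficiency. Our groups may depend on the seed, so randomization hides nothing from them. By convexity, averaging $f$ over its seed gives a deterministic classifier whose risk is no larger.

Write $R_\rho=R_{\rho,0}$. The Rockafellar–Uryasev formula states that

$$R_\rho(f)\le\tau+\mathbb E(\ell_f-\tau)_+/\rho\quad\text{for all }\tau,\tag2$$

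with equality if $P(\ell_f>\tau)\le\rho\le P(\ell_f\ge\tau)$.

The class $\mathcal H$ consists of $M$ deterministic classifiers, with uniform mixture $\bar h$. We assume that some model has finite expected loss, since otherwise the cross-entropy guarantees are vacuous. Labels with $\bar h_y(x)=0$ are discarded. Expectations are over a fresh $(X,Y,\xi)$ with the training data fixed. The letter $C$ denotes absolute constants, and $n\ge2$.

### 3.2 CAPS AND RECALIBRATIONS

A *profile* is a nondecreasing step function $\omega:\mathbb R\to\{1/n,2/n,\dots,1\}$. It says how much weight a person receives as a function of their loss.

**Lemma 3.1.** *For every profile $\omega$ and distribution $p$, there are a distribution $q$, weights $w$, and a number $Z\in[1/n,1]$ such that, on the support of $p$,*

$$p_yw_y=Zq_y,\qquad \omega(l^-)\le w_y\le\omega(l^+)\ \text{ at }l=-\log q_y.\tag3$$

*Take the smallest such $Z$. Then $p/n\le q\le np$, and $p_y\le p_{y'}$ implies $q_y\le q_{y'}$. If $\omega$ equals $\kappa$ below a level $\tau$ and $1$ above it, then*

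$$q_y=\operatorname{median}\big(\kappa p_y/Z,\ e^{-\tau},\ p_y/Z\big),\tag4$$

*and each $w_y$ is nonincreasing in $\tau$.*

We call $q$ a *recalibration* of $p$, and we call (4) the *cap* at level $\tau$. The levels $-\infty$ and $+\infty$ denote the constant profiles $1$ and $\kappa$.

If $p$ is the true conditional law of $Y$, then $q$ is the label law inside the group $w$, and $w$ is a worst group for $q$. This explains why caps should be optimal.

Capping the model with the best average risk is not enough, however. Suppose that $X$ determines a binary label and that 5% of people have label 1. The constant forecast $0.05$ has lower average loss than a model that gives probability $0.6$ to the correct label. Yet all its recalibrations have $R_{0.1}\ge\log2$, while the second model has $R_{0.1}=\log(5/3)$.

### 3.3 ONE PREDICTOR FOR EVERY GROUP SIZE

The learner receives three independent samples of $n$ i.i.d. records each. Put

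$$\Lambda=\log(Mn)\log(2/\delta)+\log^2n.$$

**Theorem 3.2.** *Algorithm 1, with any $k_{\max}\ge1$, returns a randomized predictor $p$ without using $\rho$, $\epsilon$ or $\delta$. For each $(\rho,\epsilon)$ and $\delta\in(0,1)$, the following hold with probability at least $1-\delta$.*

*(a) Some capped version $f$ of $p$ satisfies*

$$R_{\rho,\epsilon}(f)\le\min_{h\in\mathcal H}R_{\rho,\epsilon}(h)+\frac{C\Lambda}{\rho n}.$$

*(b) The capped version $\hat f$ selected by rule (7) satisfies*

$$R_{\rho,\epsilon}(\hat f)\le\min_{h\in\mathcal H}R_{\rho,\epsilon}(h)+\frac{C\Lambda}{\rho n}+C\sqrt{\frac{\log(2/\delta)}{\rho n}}.$$

*A capped version may randomize between two levels that are $1/n$ apart. For $k_{\max}=1$ and finite $\mathcal Y$, training, selection and prediction take $\operatorname{poly}(n,M,|\mathcal Y|)$ real operations.*

The theorem applies to an infinite class if each member is at most $e^{1/n}$ times one of $M$ fixed models. For softmax models with $d$ parameters in the unit ball and logits that are $L$-Lipschitz in the parameters, where $L\ge1$, this gives $\log M=O(d\log(nL))$.

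General recalibrations can match a competitor's entire risk curve.

**Theorem 3.3.** *Run Algorithm 1 with $k_{\max}=n$. Fix $h\in\mathcal H$ and $\gamma\in(0,1]$. With probability at least $1-\delta$, there is a distribution over profiles whose random recalibration $f$ of $p$ satisfies*

$$R_\rho(f)\le R_\rho(h)+2\gamma+C\,\frac{\Lambda+\gamma^{-1}\log^3(n+\log M)}{\rho n}\qquad\text{for all }\rho\in(0,1].$$

For $\rho_0\ge1/n$, the choice $\gamma=(\rho_0n)^{-1/2}$ gives error $\tilde O(\log M/(\rho_0n)+1/\sqrt{\rho_0n})$ at every size $\rho\ge\rho_0$. The same error bound then applies to any criterion formed from maxima and averages of these risks.

**Corollary 3.4.** *For binary labels, Algorithm 1 can be extended so that the same capped classifiers satisfy Theorem 3.2 under both cross-entropy and the Brier score.*

## 4 OPTIMIZATION

**Levels.** Let $B=\log(2n^2M)$. The losses of $\bar h$ on the first sample are called *anchors*. The grid $\mathcal T$ consists of the multiples of $1/n$ within $B+3$ of an anchor. We use all profiles with at most $k_{\max}$ jumps, each located in $\mathcal T$.

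Put $D=2n|\mathcal T|$, so that $\log D\le C\log(n+\log M)$. At most $(D/2)^{k+1}$ profiles have $k$ jumps. Writing $k(\omega)$ for the number of jumps, we get $\sum_\omega D^{-k(\omega)-1}\le1$.

**Auditors.** Each pair $(h,\omega)$ has an auditor, who bets that $h$ beats the recalibrated forecast on that forecast's worst group. Each $h$ has one more auditor, who guards against very large errors. Given a forecast $p$ and a label $y$, their wealth multipliers are

$$S_{h,\omega}=1+\frac{w_y}4\Big(\frac{h_y}{q_y}-1\Big),\qquad S_h=\frac{n+h_y/p_y}{n+1},\tag5$$

where $q$ and $w$ come from Lemma 3.1. Given a distribution $\pi$ over auditors and an input $x$, we generate forecasts by

$$p^0=\bar h(x),\qquad p^{s+1}_y=\Big(1-\frac1n\Big)p^s_y\sum_i\pi_iS_i(p^s,x,y)+\frac{\bar h_y(x)}n.\tag6$$

---

**Algorithm 1** One predictor for all group sizes

---

**Require:** Class $\mathcal H$, grid $\mathcal T$, second sample $\{(X_t,Y_t)\}_{t=1}^n$, bound $k_{\max}$

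Set $T=\lceil n\log(2nM)\rceil$

Initialize wealths $W_h=1/(2M)$ and $W_{h,\omega}=D^{-k(\omega)-1}/(2M)$

**for** $t=1,\dots,n$ **do**

  $\pi^t\leftarrow W/\sum_iW_i$

  Compute $p^0,\dots,p^{T-1}$ from (6), using $\pi^t$ and $X_t$

  $W_i\leftarrow W_i\prod_{s<T}S_i(p^s,X_t,Y_t)^{1/T}$ for every auditor $i$

**end for**

**return** the predictor that draws $\xi=(t,s)$ uniformly from $\{1,\dots,n\}\times\{0,\dots,T-1\}$ and outputs iterate $s$ of (6) under $\pi^t$

---

The iteration keeps the auditors' total wealth bounded, whatever the labels are.

**Lemma 4.1.** *Every iterate is a distribution with $\bar h/n\le p^s\le2nM\bar h$. Hence every recalibration $q$ of the returned predictor satisfies $|\ell_q-\ell_{\bar h}|\le B$. The final total wealth is at most $11$.*

It follows that every recalibration performs well on its own worst group.

**Lemma 4.2.** *Fix $h\in\mathcal H$. With probability at least $1-2\delta$, every profile in use satisfies*

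$$\mathbb E\big[w\max(\ell_q-\ell_h,-2)\big]\le\frac Cn\Big[\log(Mn)\log\frac2\delta+(k(\omega)+1)\log n\,\log(n+\log M)\Big],$$

*where $w=w_Y$. For caps, the right side is at most $C\Lambda/n$.*

The clipping at $-2$ is what removes tail assumptions. Deleting mass $\Delta$ from the group $w$ raises the left side by at most $2\Delta$, however large the losses are.

**Selecting the cap.** Given $(\rho,\epsilon)$, set

$$\kappa=\max(1,\lceil n\epsilon\rceil)/n,\qquad\alpha=\min(1,\rho+1/n).$$

List $\mathcal T\cup\{\pm\infty\}$ as $\tau_0<\dots<\tau_m$, and let $w^j$ be the weight of the cap at $\tau_j$. Call $(\tau_j,\tau_{j+1})$ a *gap* if it is longer than $1/n$.

For $\sigma=j+\theta\in[0,m]$, with $j$ an integer and $0\le\theta<1$, let $f_\sigma$ cap at $\tau_{j+1}$ with probability $\theta$ and at $\tau_j$ otherwise. Across a gap, it always caps at $\tau_j$. Define

$$r(\sigma)=\mathbb E\big[(1-\theta)w^j+\theta w^{j+1}\big].$$

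Let $\hat r$ be the corresponding average over the third sample, with fresh seeds. By Lemma 3.1, both functions are continuous and nonincreasing, and they run from $1$ to $\kappa\le\alpha$.

With $L=\log(5/\delta)$ and $\Delta=2\sqrt{\alpha L/n}+2L/n$, we output $\hat f=f_{\hat\sigma}$, where

$$\hat r(\hat\sigma)=\alpha+\Delta\ \text{ if }\alpha+\Delta<1,\qquad\hat\sigma=0\ \text{ otherwise}.\tag7$$

**Lemma 4.3.** *Fix $h$, $\rho$ and $\epsilon$. With probability at least $1-3\delta$, every $\sigma$ with $r(\sigma)\ge\alpha$ satisfies*

$$R_{\rho,\epsilon}(f_\sigma)\le R_{\rho,\epsilon}(h)+\frac{2(r(\sigma)-\rho)}\rho+\frac{C\Lambda}{\rho n}.$$

All proofs are in the Supplementary Material.

## 5 LOWER BOUNDS

Both terms of the rate are necessary, even for learners that may randomize and leave the class.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $M\ge2$ and $\rho\le1/2$. For every learner using $n$ records, there are a class of at most $M$ binary models and a distribution such that, with probability at least $1/7$,*

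$$R_\rho(\hat f)-\min_{h\in\mathcal H}R_\rho(h)\ge c\min\Big\{1,\ \frac{\log M}{\rho n}+\frac1{\sqrt{\rho n}}\Big\}.$$

Suppose that $\rho n\ge\max\{\log M,\log^4n\}$. Then $\log^2n/(\rho n)\le1/\sqrt{\rho n}$, so Theorem 3.2 with $\epsilon=0$ and $\delta=0.1$ matches this bound up to a constant.

The situation for predefined groups is different. Write $R^{(a)}$ for the risk conditional on group $a$.

**Theorem 5.2.** *For every $n$, there are a finite label set, a class of two models, and two distributions, each with two groups of equal mass, with the following property. Suppose that a learner sees $n$ records with their group labels and outputs a classifier of $X$. Under one of the distributions, with probability at least $0.49$,*

$$\max_aR^{(a)}(\hat f)\ge\min_{h\in\mathcal H}\max_aR^{(a)}(h)+\tfrac12.$$

With predefined groups, a rare and very large loss can decide which entire group deserves priority. Under the blind objective, the same event displaces only its own small mass from the worst group.

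## 6 DISCUSSION

Under cross-entropy, protecting every group of mass $\rho$ has the statistical cost of ordinary model aggregation on $\rho n$ records, plus the cost of estimating one proportion, up to a $\log^2n$ term. A single predictor suffices, and its most likely label remains a most likely label after every cap. The group size can therefore be chosen after training.

The results have limits. The common predictor is randomized, although each fixed $(\rho,\epsilon)$ admits a deterministic version. Running time polynomial in $M$ is exponential in the dimension of a covered parametric class. Theorem 3.3 asserts existence and gives no selection rule, and the lower bound treats only $\epsilon=0$. Finally, Theorems 3.2 and 5.2 concern different benchmarks. They show that the blind optimum can be easier to learn, and they do not say that it serves a given demographic better.

## A SUPPLEMENTARY MATERIAL

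### A.1 PROOFS OF THE LEMMAS

**Proof of Lemma 3.1.** Fix $Z>0$. As $q_y$ grows, $w_y=Zq_y/p_y$ increases continuously from $0$ to $\infty$, while $\omega(-\log q_y)$ does not increase. So exactly one value $q_y(Z)$ satisfies (3).

This value depends only on $Z/p_y$. When that ratio grows, $q_y$ does not increase and $w_y$ does not decrease. This proves order preservation and continuity in $Z$.

Since $p_y/(nZ)\le q_y(Z)\le p_y/Z$, the sum $\sum_yq_y(Z)$ is continuous, at least $1$ at $Z=1/n$, and at most $1$ at $Z=1$. Hence a smallest normalizing $Z$ exists, and $q_y/p_y=w_y/Z\in[1/n,n]$.

For a cap, solving (3) gives (4). Put $\mu=Ze^{-\tau}$. Then $w_y=\operatorname{median}(\kappa,\mu/p_y,1)$, and normalization reads

$$\sum_y\operatorname{median}(\kappa p_y/\mu,\ 1,\ p_y/\mu)=e^\tau.$$

The left side is nonincreasing in $\mu$. A larger $\tau$ therefore forces a smaller $\mu$, and no weight increases. ∎

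**Proof of Lemma 4.1.** By (3), $p_yS_{h,\omega}=p_y+Z(h_y-q_y)/4$. Together with (5) and $q\ge p/n$, this shows that each auditor for $h$ has a positive multiplier satisfying

$$\sum_yp_yS=1,\qquad p_yS\le p_y+h_y,\qquad S\le1\ \text{ if }p_y\ge nh_y.\tag8$$

Thus (6) preserves total mass, and $p^s\ge\bar h/n$.

For the upper bound, recall that $h\le M\bar h$. If $p^s_y\ge nM\bar h_y$, then (8) gives $p_y^{s+1}\le p_y^s$. Otherwise it gives $p_y^{s+1}\le(n+1)M\bar h_y$. Induction proves $p^s\le2nM\bar h$, and Lemma 3.1 gives the bound on losses.

By Hölder's inequality and (6), for every label $y$,

$$\sum_i\pi_i\prod_{s<T}S_i(p^s,x,y)^{1/T}\le\prod_{s<T}\Big(\sum_i\pi_iS_i(p^s,x,y)\Big)^{1/T}\le\frac{(p^T_y/p^0_y)^{1/T}}{1-1/n}\le\frac{e^{1/n}}{1-1/n}.$$

The initial total wealth is at most $1$. The final total is therefore at most $e(1-1/n)^{-n}\le4e<11$. ∎

**Proof of Lemma 4.2.**

*Step 1: from wealth to the population.* Condition on the first sample. Fix an auditor with initial wealth $W^0$ and a number $\beta>0$. Let $V_t$ be the factor by which its wealth changes in round $t$. Let $e_t$ be the mean of $T^{-1}\sum_{s<T}S(p^s,X_t,Y_t)^{-\beta}$, conditional on earlier rounds.

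By the arithmetic–geometric mean inequality, the partial products of $V_t^{-\beta}/e_t$ form a nonnegative supermartingale. Markov's inequality and Lemma 4.1 give, with probability at least $1-\delta'$,

$$\sum_t(1-e_t)\le-\sum_t\log e_t\le\beta\log(11/W^0)+\log(1/\delta').$$

For the returned predictor, $\mathbb ES^{-\beta}=n^{-1}\sum_te_t$. Hence

$$\mathbb E\,\frac{1-S^{-\beta}}\beta\le\frac{\log(11/W^0)+\beta^{-1}\log(1/\delta')}n.\tag9$$

*Step 2: large likelihood ratios.* Put $\lambda=h_Y/p_Y\le nM$ and $z=\log(1+\lambda/n)\in[0,B]$. For the auditor $S_h$ and $\beta=1/B$,

$$1-S_h^{-\beta}=1-e^{-\beta z}(1+1/n)^\beta\ge\beta z/2-\beta/n.$$

So (9) gives, with probability at least $1-\delta$,

$$\mathbb Ez\le\frac2n\big[1+\log(22M)+B\log(1/\delta)\big].\tag{10}$$

*Step 3: a pointwise bound.* Let $G(v)=2\log(1+v/2)$ for $v\ge-1$. This function is concave, vanishes at $0$, and is at least $\max(\log(1+v),-2)$. Put $u=w(h_Y/q_Y-1)$, so that $-1\le u\le Z\lambda\le\lambda$. Concavity gives

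$$w\max(\ell_q-\ell_h,-2)\le wG(h_Y/q_Y-1)\le G(u).$$

Now take $\beta=1/(5\log n)<1$, and define

$$\Gamma(u)=\frac4\beta\big(1-(1+u/4)^{-\beta}\big).$$

We claim that $G\le\Gamma$ on $[-1,n^2]$. Both functions vanish at $0$, and their derivatives are the reciprocals of $1+u/2$ and $(1+u/4)^{1+\beta}$.

- On $[-1,0]$, Bernoulli's inequality gives $(1+u/4)^{1+\beta}\ge1+u/2$.
- On $[0,n^2]$, the reverse inequality holds. By convexity it suffices to check $u=n^2$, where $(1+n^2/4)^\beta\le e^{2/5}<3/2\le(1+n^2/2)/(1+n^2/4)$.

Integrating from $0$ proves the claim. If $u>n^2$, then $\lambda>n^2$ and $\Gamma(u)\ge0$, while $G(u)\le2\log\lambda\le4z$. In all cases,

$$w\max(\ell_q-\ell_h,-2)\le\Gamma(u)+4z.$$

*Step 4: conclusion.* Apply (9) to $S_{h,\omega}=1+u/4$ with $\delta'=\delta D^{-k(\omega)-1}$. These failure probabilities sum to at most $\delta$. Outside their union, every profile with $k$ jumps satisfies

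$$n\,\mathbb E\Gamma(u)\le4\log(22MD^{k+1})+20\log n\,\log(D^{k+1}/\delta).$$

Adding (10) proves the bound. The statement for caps follows from $\log n\,\log(n+\log M)\le C(\log^2n+\log M)$. ∎

**Proof of Lemma 4.3.**

*Step 1: gaps carry little mass.* Write the anchors as quantile transforms of $n$ uniform variables. Each of the $n+1$ uniform spacings exceeds $x$ with probability $(1-x)^n$. So, with probability at least $1-\delta$, every interval without an anchor has mass at most $\log((n+1)/\delta)/n$ under the law of $\ell_{\bar h}$.

If $(\tau_j,\tau_{j+1})$ is a gap, no anchor lies within $B+2$ of its closure. Otherwise some multiple of $1/n$ inside the gap would belong to $\mathcal T$. Thus, for every gap,

$$P\big(\tau_j-B-2\le\ell_{\bar h}\le\tau_{j+1}+B+2\big)\le C\Lambda/n.\tag{11}$$

Outside the event in (11), Lemma 4.1 and (3) give $w^j=w^{j+1}$.

Assume (11) and the conclusion of Lemma 4.2. Let $\ell$ be the loss of $f_\sigma$, and let $w$ be the weight at the level that it draws. Then

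$$r(\sigma)\le\mathbb Ew\le r(\sigma)+C\Lambda/n,\qquad\mathbb E[w\max(\ell-\ell_h,-2)]\le C\Lambda/n.\tag{12}$$

The loss $\ell$ is integrable by Lemma 4.1. We may assume that $\ell_h$ is integrable too, since otherwise $R_{\rho,\epsilon}(h)=\infty$.

*Step 2: the weight $w$ contains a nearly worst group.* We claim that for each feasible $a$ there is a feasible $a'\le w$ with

$$\mathbb E[a\ell]\le\mathbb E[a'\ell]+1/n.$$

If $w=1$ almost surely, or if $\epsilon=\rho$, take $a'=a$. Otherwise $\mathbb Ew\ge\rho+1/n$, and $\tau=\tau_{\lfloor\sigma\rfloor}$ is finite. By (3), $w=\kappa$ on $\{\ell<\tau\}$ and $w=1$ on $\{\ell>\tau+1/n\}$.

Lower $w$ to $\epsilon$ on $\{\ell<t\}$. At $t=\tau$, the remaining mass is at least $\rho$, because $\kappa-\epsilon\le1/n$. As $t\to\infty$, it tends to $\epsilon<\rho$. For some finite $t\ge\tau$, with a partial lowering on $\{\ell=t\}$, we obtain a group $a'\le w$ of mass exactly $\rho$.

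This group equals $\epsilon$ on $\{\ell<t\}$ and $1$ on $\{\ell>t+1/n\}$. Therefore $(a-a')(\ell-t)\le1/n$ pointwise. Since $\mathbb E(a-a')=0$, the claim follows.

*Step 3: comparison with $h$.* Since $0\le a'\le w$,

$$\mathbb E[a'(\ell-\ell_h)]\le\mathbb E[w\max(\ell-\ell_h,-2)]+2(\mathbb Ew-\rho).$$

Also $\mathbb E[a'\ell_h]\le\rho R_{\rho,\epsilon}(h)$. Combine these with (12) and Step 2, and take the supremum over $a$. ∎

### A.2 PROOFS OF THE UPPER BOUNDS

**Proof of Theorem 3.2.** Apply Lemma 4.3, with $\delta/5$ in place of $\delta$, to the model minimizing $R_{\rho,\epsilon}$. By continuity, some $\sigma_1$ has $r(\sigma_1)=\alpha$. This proves (a).

For (b), we show that $\alpha\le r(\hat\sigma)\le\alpha+3\Delta$. This is immediate if $\alpha+\Delta\ge1$, so assume otherwise and condition on the first two samples.

By the Bernstein and Chernoff inequalities, an average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$ is at most $\mu+\sqrt{2\mu L/n}+L/n$ and at least $\mu-\sqrt{2\mu L/n}$. Each bound fails with probability at most $e^{-L}=\delta/5$.

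The first bound gives $\hat r(\sigma_1)<\alpha+\Delta$. By monotonicity, $\hat\sigma<\sigma_1$, so $r(\hat\sigma)\ge\alpha$.

If $\alpha+3\Delta\ge1$, the upper estimate is trivial. Otherwise choose $\sigma_2$ with $r(\sigma_2)=\alpha+3\Delta$. Since

$$2(\alpha+3\Delta)L/n\le\Delta^2/2+3\Delta^2<4\Delta^2,$$

the second bound gives $\hat r(\sigma_2)>\alpha+\Delta$. Hence $\hat\sigma>\sigma_2$ and $r(\hat\sigma)\le\alpha+3\Delta$.

Lemma 4.3 now gives (b), with total failure probability at most $\delta$.

For $k_{\max}=1$, the number of auditors and the number of iterations are polynomial in $n$ and $M$. Each recalibration solves a piecewise linear equation in $1/Z$ with $O(|\mathcal Y|)$ pieces, and $\hat r$ is piecewise linear. This gives the running time. ∎

**Proof of Theorem 3.3.** Assume Lemma 4.2 and (11), with $\delta/3$ in place of $\delta$. We may assume $\mathbb E\ell_h<\infty$. For a finitely supported probability measure $\nu$ on $\mathbb R$, put

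$$\psi(l)=\int(l-\tau)_+\,d\nu(\tau),\qquad F(l)=\nu\{\tau<l\}.$$

Round $F$ up to the values $\min(1,\lceil(1+\gamma)^i\rceil/n)$, $i\ge0$. The result is a profile $\omega_0$ with at most $1+2\gamma^{-1}\log n$ jumps, and

$$F\le\omega_0\le(1+\gamma)F+1/n.$$

Move each jump down to the nearest point of $\mathcal T\cup\{-\infty\}$. This gives a profile $\omega\ge\omega_0$ that the algorithm uses. Let $q,w$ be its recalibration and weight, and put $\tilde\ell=\min(\ell_h,\ell_q+2)$. Monotonicity and (3) give

$$\psi(\ell_q)-\psi(\ell_h)\le\int_{\tilde\ell}^{\ell_q}F\le w(\ell_q-\tilde\ell)+\mathbf 1\{\tilde\ell>\ell_q\}\int_{\ell_q}^{\tilde\ell}(\omega-F).$$

Lemma 4.2 bounds the mean of the first term on the right. The last integral has three contributions.

- Rounding contributes at most $2\gamma F(\ell_h)+2/n$.
- Jumps moved by at most $1/n$ contribute at most $1/n$ in total.
- A jump moved through a gap contributes at most twice its height, and only on that gap's event in (11). The heights sum to at most $1$, so the total mean is at most $C\Lambda/n$.

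Set $\eta=C[\Lambda+\gamma^{-1}\log^3(n+\log M)]/n$. We have shown that for every $\nu$, some profile satisfies

$$\int\Big[\mathbb E(\ell_q-\tau)_+-\mathbb E(\ell_h-\tau)_+-2\gamma P(\ell_h>\tau)\Big]d\nu(\tau)\le\eta.$$

There are finitely many profiles. For any finite set of thresholds, the minimax theorem gives a distribution over profiles under which the bracket averages at most $\eta$ at each threshold. By compactness of the simplex, one distribution works for all thresholds.

Given $\rho$, choose $\tau$ with $P(\ell_h>\tau)\le\rho\le P(\ell_h\ge\tau)$, and apply (2) to $f$ and $h$. ∎

**Proof of Corollary 3.4.** Add the uniform classifier to $\mathcal H$. Up to a factor of two, the Brier loss is $b_q=(1-q_Y)^2$.

For each $(h,\omega)$, add an auditor with multiplier $1+wv/4$, where $v=(1-q_y)(h_y-q_y)$. Split the initial wealth of $(h,\omega)$ equally between its two auditors. With two labels, $\sum_yq_yv=0$, so the new multiplier satisfies (8). Lemmas 4.1 and 4.2 remain valid.

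Since $|v|\le|h_Y-q_Y|\le1$ and $G(v)\ge v-v^2/2$ on $[-1,1]$,

$$w(b_q-b_h)=w\big(2v-(h_Y-q_Y)^2\big)\le2wG(v)\le2\Gamma(wv).$$

Step 4 of the proof of Lemma 4.2 then gives $\mathbb E[w(b_q-b_h)]\le C\Lambda/n$ for all caps.

Now $b_q=(1-e^{-\ell_q})^2$ is a nondecreasing, 1-Lipschitz function of $\ell_q\ge0$. So the group $a'$ in the proof of Lemma 4.3 is also within $1/n$ of worst for the Brier loss. Step 3 of that proof applies because $b_q-b_h\ge-1$. The selection rule does not depend on the loss, and a union bound covers both losses. ∎

### A.3 PROOFS OF THE LOWER BOUNDS

**Proof of Theorem 5.1.** It suffices to prove each term separately.

*The complexity term.* Let $d=\lfloor\log_2M\rfloor$. Give each of the inputs $x_1,\dots,x_d$ mass $\nu=\min(1/(2n),\rho/d)$, and put the remaining mass on an input $x_0$ with label $0$. Assign fixed labels to $x_1,\dots,x_d$ uniformly at random. The class consists of the $2^d$ corresponding deterministic rules, so its best risk is zero.

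Each $x_i$ is absent from the sample with probability at least $1/2$. In that case, the learner's seed-averaged loss at $x_i$ is at least $\log2$ with conditional probability at least $1/2$. The number $N\le d$ of inputs with such a loss has mean at least $d/4$. Hence $N\ge d/8$ with probability at least $1/7$, and the same holds for some fixed labeling.

On that event, a group of mass $\rho$ containing all of $x_1,\dots,x_d$ has risk at least

$$\frac{N\nu\log2}\rho\ge\frac{\log2}8\min\Big\{1,\frac d{2\rho n}\Big\}.$$

*The square-root term.* Put $\zeta=\frac18\min(1,(\rho n)^{-1/2})$ and $b=\zeta\rho$. For $j\in\{1,3\}$, define $P_j$ as follows.

| Record | Mass |
|---|---|
| $x_0$ with a uniform label | $\rho-(1+j)b$ |
| $(x_1,1)$ | $b$ |
| $(x_1,0)$ | $1-\rho+jb$ |

Let $h_j$ be uniform at $x_0$, and let it give label $1$ probability $1/(1+j)$ at $x_1$. Its loss is smallest at $(x_1,0)$. So deleting mass $1-\rho$ from that record leaves a worst group for $h_j$. Within this group, $h_j$ is the true conditional law.

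Suppose that a classifier gives label $1$ seed-averaged probability $q$ at $x_1$. Evaluate it on this group and apply the Jensen and Pinsker inequalities. Its excess risk under $P_j$ is at least

$$(1+j)\,\zeta\,\mathrm{KL}\Big(\frac1{1+j}\,\Big\|\,q\Big)\ge4\zeta\Big(q-\frac1{1+j}\Big)^2.$$

This is at least $\zeta/16$ under $P_3$ if $q\ge3/8$, and under $P_1$ otherwise.

Finally,

$$\mathrm{KL}(P_1\|P_3)\le\chi^2(P_1\|P_3)\le8b^2/\rho+8b^2\le12\zeta^2\rho.$$

The two sample laws are therefore within total variation $\sqrt{3/32}<1/3$. Under one of them, the excess risk is at least $\zeta/16$ with probability at least $1/3$. ∎

**Proof of Theorem 5.2.** Put $\theta=1/(100n)$, and take labels $\{0,\dots,K-1\}$ with $\theta\log K\ge\log10$. For $j\in\{0,1\}$, define $P_j$ as follows. Members of group $1-j$ always have the record $(x_0,1-j)$. Members of group $j$ have the record $(x_0,j)$ with probability $1-\theta$. Otherwise they have input $x_1$ and a uniform label.

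Let $h_j$ be uniform at $x_1$. At $x_0$, let it give probability $0.9$ to label $j$ and $0.1$ to label $1-j$. Its worst-group risk under $P_j$ is

$$\theta\log K+(1-\theta)\log(10/9).$$

Every classifier has seed-averaged loss at least $\log2$ at $(x_0,j)$ for some $j\in\{0,1\}$. Under that $P_j$, its risk on group $j$ is at least $\theta\log K+(1-\theta)\log2$. Its excess risk is then at least $0.99\log1.8>1/2$.

The two training samples can be coupled to coincide with probability at least $1-n\theta=0.99$. So for one value of $j$, the learner incurs this excess with probability at least $0.49$. ∎
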